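\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbf E}
\newcommand{\prob}{\mathbf P}
\newcommand{\bfX}{\mathbf X}
\newcommand{\bfB}{\mathbf B}
\newcommand{\bfD}{\mathbf D}
\newcommand{\bfS}{\mathbf S}
\newcommand{\bfSigma}{\mathbf\Sigma}
\newcommand{\bfOmega}{\mathbf\Omega}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\RV}{\widehat\phi^{\,\mathrm{RV}}}
\newcommand{\RML}{\widehat\phi^{\,\mathrm{RML}}}
\newcommand{\SML}{\widehat\phi^{\,\mathrm{SML}}}
\DeclareMathOperator{\trace}{trace}

\title{On the risk of three estimators of the diagonal\\ of a precision matrix: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balmand and Dalalyan compared estimators of the diagonal of a Gaussian precision matrix when the regression coefficients of each variable on the others are known. They proved that the symmetry-enforced maximum likelihood estimator improves on the residual variance, which in turn improves asymptotically on the relaxed maximum likelihood estimator. This note gives a short, self-contained proof of their results. The formula for the symmetry-enforced estimator, its risk and its tail bound all follow from one likelihood ratio, for an arbitrary graph of conditional dependencies. The argument removes a term $\log p$ from the tail bound. We also show that the three risks are ordered for every sample size.
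\end{abstract}

\section{Introduction}

A common way to estimate the precision matrix of a $p$-dimensional Gaussian vector is to regress each coordinate on the remaining ones \citep{MB,SZ}. The regression coefficients determine each column of the matrix up to a scalar. The missing scalars are the diagonal entries or, equivalently, their reciprocals $\phi_1^*,\ldots,\phi_p^*$, which are the conditional variances.

\citet{BD} studied the estimation of these variances from $n$ observations. Their theory deals with known regression coefficients and with three estimators: residual variance (RV), relaxed maximum likelihood (RML) and symmetry-enforced maximum likelihood (SML). The central result is their Proposition~3. It gives the SML estimator in closed form, shows that its quadratic risk is $2\phi_j^{*2}/(np)$, and bounds the tails of its maximal relative error. Their Propositions~1 and~2 supply the comparison with the other two estimators.

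The original proof, which is the only one we know of, assumes that one vertex of the conditional dependence graph is adjacent to all the others. It expresses every variance through the variance at that vertex and solves the reduced optimization problem. It then whitens the data to identify a $\chi^2$ distribution. For the tails, it relies on a union bound and on Lemma~1 of \citet{LM}. The extension to general graphs is described separately. The RML estimator is treated by a conditional Gaussian representation, a fourth-moment computation, and the Cauchy--Schwarz and Chebyshev inequalities.

Most of these steps become unnecessary if a candidate vector $\bphi$ is described by the ratios $v_j=\phi_j^*/\phi_j$. The symmetry constraint then says that $\bv$ is constant on connected components, and each component contributes to the likelihood ratio a factor
\[
L(v)=\exp\Big\{\frac N2\big(\log v-(v-1)T\big)\Big\}.
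\]
Maximizing $L$ gives the estimator. The identity $\Ex[L(v)]=1$ gives both its risk and its tails. For the SML estimator we therefore need no distinguished vertex, no whitening, no union bound and no imported concentration inequality. The same identity handles the RV estimator, and a pointwise inequality handles the truncation in the RML estimator. Propositions~\ref{prop:RV}--\ref{prop:SML} below contain the propositions with the same numbers in \citet{BD}.

The tools are classical. The symmetry constraint is familiar from the conditional autoregressions of \citet{Besag}, and \citet{RZY} enforce it in precision matrix estimation. \citet{BD} themselves use the variables $1/\phi_j$ to compute a penalized estimator. Applying Markov's inequality to a likelihood ratio is the method of \citet{Chernoff}, in the form developed by \citet{Chen}. Our contribution is the shorter route through these tools, together with the improvements that it yields.

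\section{Notation and preliminaries on likelihood ratios}

We first fix the model and then prove the only lemma that we need.

\subsection{Notation}

Let $n,p\ge1$ and $[p]=\{1,\ldots,p\}$. The rows $\bfX_{k,\bullet}$ of the $n\times p$ matrix $\bfX$ are independent with distribution $\mathcal N_p(0,\bfSigma^*)$, where $\bfSigma^*$ is positive definite. As in the theoretical part of \citet{BD}, the mean is known,\footnote{They also assume $\bfSigma^*_{jj}=1$, without imposing this as a constraint on the SML estimator. We do not need this normalization.} so the sample covariance matrix is $\bfS_n=\bfX^\top\bfX/n$. We write $\bfD_{\bv}$ for the diagonal matrix with diagonal $\bv$, and $|\cdot|$ for the determinant of a matrix. The precision matrix is $\bfOmega^*=(\bfSigma^*)^{-1}=(\omega^*_{ij})$, and we set
\[
\phi_j^*=1/\omega^*_{jj},\qquad \bfB^*=\bfOmega^*\bfD_{\bphi^*}.
\]
The graph $\mathcal G^*$ on $[p]$ joins two distinct vertices $i$ and $j$ when $\omega^*_{ij}\neq0$. The number of vertices in a connected component $c$ is denoted by $p_c$. Up to a permutation of the indices, $\bfOmega^*$ is block diagonal with blocks $\bfOmega^*_{c,c}$.

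\subsection{Preliminaries}

Fix $j\in[p]$. The regression of the $j$th variable on the others is
\begin{equation}\label{eq:reg}
\bfX_{kj}=Y_k+\varepsilon_k,\qquad Y_k=-\sum_{i\ne j}\bfX_{ki}\bfB^*_{ij},\qquad \varepsilon_k=(\bfX\bfB^*)_{kj}.
\end{equation}
Since $\bfSigma^*\bfB^*=\bfD_{\bphi^*}$, the covariance of $\varepsilon_k$ and $\bfX_{ki}$ equals $\phi_j^*$ if $i=j$ and zero otherwise. Hence $\varepsilon_k$ and $Y_k$ are independent centered Gaussian variables, with respective variances $\phi_j^*$ and $\tau_j=\bfSigma^*_{jj}-\phi_j^*$. The definition of $Y_k$ shows that $\tau_j>0$ exactly when $j$ has a neighbor in $\mathcal G^*$.

\begin{lemma}\label{lem}
Let $N>0$, let $T$ be a real random variable, and put
\[
L(v)=\exp\Big\{\frac N2\big(\log v-(v-1)T\big)\Big\}.
\]
If $\Ex[L(v)]=1$ for all $v>0$, then $\Ex[T]=1$, $\Ex[(T-1)^2]=2/N$ and, for all $t>0$,
\[
\prob\Big(|T-1|>2\sqrt{t/N}+2t/N\Big)\le2e^{-t}.
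\]
\end{lemma}

\begin{proof}
For $s$ near zero, the choice $v=1-2s/N$ gives
\[
\log\Ex[e^{sT}]=-\frac N2\log\Big(1-\frac{2s}N\Big)=s+\frac{s^2}N+O(s^3),
\]
so $T$ has mean $1$ and variance $2/N$. Next, let $r=\sqrt{t/N}$ and $x=1+2r+2r^2$. Since $\log x\le2r$ and $\log(1+2r)\ge2r-2r^2$,
\begin{align*}
T>x&\quad\Longrightarrow\quad \log L(1/x)>\tfrac N2\,(x-1-\log x)\ge Nr^2=t,\\
T<1-2r&\quad\Longrightarrow\quad \log L(1+2r)>\tfrac N2\,\big(\log(1+2r)-2r+4r^2\big)\ge Nr^2=t.
\end{align*}
By Markov's inequality, each of these two events has probability at most $e^{-t}$.
\end{proof}

The hypothesis amounts to saying that $NT$ has the $\chi^2_N$ distribution, and the tail bound is that of \citet{LM}. The advantage of the formulation above is that the hypothesis holds automatically when $L(v)$ is a likelihood ratio.

\section{Three estimators of $\bphi^*$}

From now on the matrix $\bfB^*$ is known, and the vector $\bphi^*$ is to be estimated.

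\subsection{The residual variance}

The first estimator is the mean square of the residuals in \eqref{eq:reg}, that is, $\RV_j=\frac1n\sum_k\varepsilon_k^2$.

\begin{prop}\label{prop:RV}
For every $j$, we have $\Ex[(\RV_j-\phi_j^*)^2]=2\phi_j^{*2}/n$. Moreover, for all $t>0$,
\[
\prob\bigg(\max_{j\in[p]}\frac{|\RV_j-\phi_j^*|}{\phi_j^*}>2\Big(\frac{t+\log p}n\Big)^{1/2}+\frac{2(t+\log p)}n\bigg)\le2e^{-t}.
\]
\end{prop}

\begin{proof}
Take $N=n$ and $T=\RV_j/\phi_j^*$. Then $L(v)$ is the likelihood ratio of $\mathcal N(0,\phi_j^*/v)$ to $\mathcal N(0,\phi_j^*)$ for the sample $\varepsilon_1,\ldots,\varepsilon_n$, so it has expectation one. Lemma~\ref{lem} gives the risk. For the tails, apply the lemma with $t+\log p$ in place of $t$ and sum over $j$.
\end{proof}

\subsection{Maximum likelihood without the symmetry constraints}

Up to an additive constant, the log-likelihood of a precision matrix $\bfOmega$ is
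\begin{equation}\label{eq:lik}
\mathcal L(\bfOmega)=\frac n2\big(\log|\bfOmega|-\trace(\bfS_n\bfOmega)\big).
\end{equation}
Substituting $\bfOmega=\bfB^*\bfD_{\bphi}^{-1}$ without requiring this matrix to be symmetric led \citet{BD} to define $\RML_j=\max\{(\bfS_n\bfB^*)_{jj},0\}$.

\begin{prop}\label{prop:RML}
There is an absolute constant $C$ such that, for every $j$,
\[
\Ex[(\RML_j-\phi_j^*)^2]=\frac{\phi_j^{*2}+\phi_j^*\bfSigma^*_{jj}}n-\delta_j,
\qquad\text{where}\quad 0\le\delta_j\le\frac{C(\bfSigma^*_{jj})^2}{n^2}.
\]
\end{prop}

The original statement corresponds to the weaker bound $\delta_j\le O(n^{-3/2})$. Our proof starts from the same decomposition of a product of correlated Gaussian variables as the original one; see also \citet{Gaunt}. It differs in the treatment of the truncation.

\begin{proof}
Write $\phi=\phi_j^*$ and $\zeta=(\bfS_n\bfB^*)_{jj}=\frac1n\sum_k\bfX_{kj}\varepsilon_k$. By \eqref{eq:reg}, $\zeta-\phi$ is the average of the iid centered variables $Z_k=(\varepsilon_k^2-\phi)+Y_k\varepsilon_k$. Their variance is $2\phi^2+\phi\tau_j=\phi^2+\phi\bfSigma^*_{jj}$. Thus $\delta_j$ is the expectation of
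\[
\Delta=(\zeta-\phi)^2-(\max\{\zeta,0\}-\phi)^2.
\]
If $\zeta\ge0$ then $\Delta=0$, and if $\zeta<0$ then $|\zeta-\phi|>\phi$. In both cases $0\le\Delta\le(\zeta-\phi)^4/\phi^2$. Therefore
\[
0\le\delta_j\le\frac{n\Ex[Z_1^4]+3n(n-1)(\Ex[Z_1^2])^2}{n^4\phi^2}\le\frac{3\Ex[Z_1^4]}{n^2\phi^2}.
\]
Finally, $\Ex[Z_1^4]$ is at most an absolute constant times $\phi^4+\phi^2\tau_j^2\le\phi^2(\bfSigma^*_{jj})^2$.
\end{proof}

\subsection{Maximum likelihood with the symmetry constraints}

Call a vector $\bphi\in(0,\infty)^p$ feasible if $\bfB^*\bfD_{\bphi}^{-1}$ is symmetric and positive definite. The SML estimator maximizes $\mathcal L(\bfB^*\bfD_{\bphi}^{-1})$ over the feasible vectors. The next statement is the main result. It makes no assumption on $\mathcal G^*$.

\begin{prop}\label{prop:SML}
Almost surely, the SML estimator exists and is unique. For every connected component $c$ of $\mathcal G^*$ and every $j\in c$, it is given by
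\begin{equation}\label{eq:SML}
\SML_j=\frac1{p_c}\sum_{i\in c}\frac{\phi_j^*}{\phi_i^*}\,(\bfS_n\bfB^*)_{ii}.
\end{equation}
It is unbiased and satisfies $\Ex[(\SML_j-\phi_j^*)^2]=2\phi_j^{*2}/(np_c)$. Moreover, for all $t>0$,
\begin{equation}\label{eq:tail}
\prob\bigg(\max_{j\in c}\frac{|\SML_j-\phi_j^*|}{\phi_j^*}>2\Big(\frac t{np_c}\Big)^{1/2}+\frac{2t}{np_c}\bigg)\le2e^{-t}.
\end{equation}
\end{prop}

\begin{proof}
Put $v_j=\phi_j^*/\phi_j$. The matrix $\bfB^*\bfD_{\bphi}^{-1}=\bfOmega^*\bfD_{\bv}$ has entries $\omega^*_{ij}v_j$, so it is symmetric exactly when $\bv$ takes a constant value $v_c$ on each component $c$. It is then positive definite, because its blocks are $v_c\bfOmega^*_{c,c}$. For such $\bv$, equation \eqref{eq:lik} gives
\begin{equation}\label{eq:LR}
\mathcal L(\bfOmega^*\bfD_{\bv})-\mathcal L(\bfOmega^*)=\sum_c\frac{np_c}2\big(\log v_c-(v_c-1)T_c\big),
\qquad T_c=\frac1{p_c}\sum_{i\in c}(\bfS_n\bfOmega^*)_{ii}.
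\end{equation}
Almost surely $np_cT_c=\sum_k\bfX_{k,c}\bfOmega^*_{c,c}\bfX_{k,c}^\top>0$. The term indexed by $c$ is strictly concave in $v_c$, with its maximum at $1/T_c$. Hence
\[
\SML_j=\phi_j^*\,T_c\qquad\text{for all }j\in c,
\]
which is \eqref{eq:SML}. The exponential of \eqref{eq:LR} is a likelihood ratio, so it has expectation one. Taking $\bv$ equal to $1$ outside $c$, we see that Lemma~\ref{lem} applies with $T=T_c$ and $N=np_c$. This proves the remaining claims, since every relative error in the component equals $|T_c-1|$.
\end{proof}

The ratios in \eqref{eq:SML} depend only on $\bfB^*$. Indeed, $\phi_j^*/\phi_i^*=\bfB^*_{ij}/\bfB^*_{ji}$ when $i$ and $j$ are adjacent, and in general one multiplies these quotients along any path between the two vertices. This is the path formula stated by \citet{BD} for general graphs. In their Proposition~3, vertex $1$ is adjacent to all the others. Then $p_c=p$, the risk is $2\phi_j^{*2}/(np)$, and \eqref{eq:SML} becomes their expression
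\[
\SML_j=\frac1p\,\frac{\bfB^*_{1j}}{\bfB^*_{j1}}\sum_{i=1}^p(\bfS_n\bfB^*)_{ii}\frac{\bfB^*_{i1}}{\bfB^*_{1i}}
=\frac1p\,\frac{\bfB^*_{1j}}{\bfB^*_{j1}}\trace\big(\bfS_n\bfB^*\bfD_{\bfB^*_{\bullet,1}}\bfD_{\bfB^*_{1,\bullet}}^{-1}\big).
\]
Their tail bound has the same right-hand side as \eqref{eq:tail} and a larger threshold, in which $t+\log p$ replaces $t$. It therefore follows from \eqref{eq:tail}.

\subsection{Comparison for a fixed sample size}

The three original propositions are now proved. They place the RML estimator last when $n$ is large. The following complement removes this restriction.

\begin{prop}\label{prop:order}
If $j$ is isolated in $\mathcal G^*$, the three estimators of $\phi_j^*$ coincide. Otherwise, for every $n\ge1$,
\[
\Ex[(\SML_j-\phi_j^*)^2]<\Ex[(\RV_j-\phi_j^*)^2]<\Ex[(\RML_j-\phi_j^*)^2].
\]
\end{prop}

\begin{proof}
If $j$ is isolated, all three estimators equal $(\bfS_n)_{jj}$. Otherwise $p_c\ge2$, which gives the first inequality, and $\tau_j>0$.

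With the notation of the proof of Proposition~\ref{prop:RML}, write $\zeta=Q+G$, where $Q=\RV_j$ is almost surely positive and $G=\frac1n\sum_kY_k\varepsilon_k$. Let $x_-=\max\{-x,0\}$. Then $\zeta_-=\max\{G_--Q,0\}$ is at most $G_-$. It is also at most $G_-^2/(4Q)$, because $(G_--2Q)^2\ge0$. Hence
\[
\Delta=\zeta_-^2+2\phi\zeta_-\le G_-^2\Big(1+\frac\phi{2Q}\Big).
\]
Given $\varepsilon_1,\ldots,\varepsilon_n$, the variable $G$ is centered Gaussian with variance $\tau_jQ/n$, so $G_-^2$ has conditional mean $\tau_jQ/(2n)$. Since $\Ex[Q]=\phi$, we obtain $\delta_j\le3\phi\tau_j/(4n)$. The risk of $\RML_j$ equals $(2\phi^2+\phi\tau_j)/n-\delta_j$, and thus exceeds $2\phi^2/n$ by at least $\phi\tau_j/(4n)$.
\end{proof}

\section{Conclusion}

Once the regression coefficients are known, the Gaussian model has one free scale per connected component. The likelihood ratio \eqref{eq:LR} for these scales yields the SML estimator, its risk and its tails together. It also shows why no $\log p$ is needed in \eqref{eq:tail}: all vertices of a component share the same relative error.

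Like the results of \citet{BD} that they extend, our statements require $\bfB^*$ to be known exactly. They do not address the penalized estimator or the case of estimated coefficients, both of which those authors evaluated numerically. In the latter case their experiments slightly favor the residual variance, and it would be useful to determine how accurate an estimate of $\bfB^*$ must be for the ordering of Proposition~\ref{prop:order} to persist.

\end{document}
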